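# How Lazy Can Deflation Be? Sharp Accuracy Thresholds for CCA and Generalized Eigendecomposition

Claude

*Autonomous unpublished manuscript*

### Abstract

The algorithms `LazyEV` and `LazyCCA` of Allen-Zhu and Li find $k$ generalized eigenvectors or canonical pairs by deflation, calling an approximate leading-eigenvector solver $k$ times. We determine how inaccurate this solver may be.

Suppose each answer may put squared mass $\eta$, adversarially, outside a window of relative width $\delta/4$ at one end of the current spectrum. Here $\delta\le 1/20$ and $k\ge2$. Let $\rho$ be the sum of the top $k$ absolute eigenvalues (or correlations) divided by the $k$-th. The largest $\eta$ that guarantees gap-free subspace error $\varepsilon$ is
$$\Theta\big(\min\{\varepsilon^2/k,\ \varepsilon\delta/\rho\}\big)$$
when $\varepsilon$ is below a small constant times $1/\log^2k$. For every $\varepsilon$ below a small constant, the formula is correct within a factor $O(\log k)$. The matching examples exist for every sequence of top $k$ magnitudes. We also find the worst-case thresholds for the Rayleigh quotient and residual norm guarantees.

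For positive semidefinite matrices, our bounds reduce the $k^{\Theta(\log k)}$ loss in the black-box PCA reduction of Jambulapati *et al.* to $O(k\log k)$, and show that deflation must lose $\Omega(k)$.

## 1 Introduction

In the generalized eigenvector problem (GenEV), one is given symmetric matrices $A$ and $B\succ0$ and seeks the eigenvectors of $M=B^{-1/2}AB^{-1/2}$ with the $k$ largest absolute eigenvalues. Canonical correlation analysis (CCA) is the case
$$A=\begin{pmatrix}0&S_{xy}\\ S_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}S_{xx}&0\\0&S_{yy}\end{pmatrix},$$
where the nonzero eigenvalues come in pairs $\pm\sigma_i$ and one seeks $k$ pairs. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the absolute eigenvalues in GenEV and for the canonical correlations in CCA. Assume $\sigma_k>0$, and put
$$S=\sigma_1+\dots+\sigma_k,\qquad \kappa_j=\sigma_1/\sigma_j,\qquad \rho=S/\sigma_k\in[k,k\kappa_k].$$

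Allen-Zhu and Li [1] obtained doubly-accelerated algorithms for both problems by *deflation*: find an approximate leading eigenvector, project it out of $M$ on both sides, and repeat. Their inner solver has two parameters:

- the *window* $\delta/4$, within which eigenvalues of the same sign need not be told apart; and
- the *leakage* $\eta$ (called $\varepsilon_{\mathsf{pca}}$ in [1]), which is the squared mass allowed outside the window.

Their main approximation theorem [1, Theorem 4.1] takes $\eta$ to be a high-degree inverse polynomial in the other parameters. This is cheap for a linearly convergent solver. It is expensive for a solver whose cost is polynomial in $1/\eta$, as is typical when the data are sampled. We ask how far the requirement can be relaxed, and there are three difficulties.

### Challenge 1: Accumulation

Each round rotates the remaining eigenvectors by about $\sqrt\eta$, so the triangle inequality suggests a total error of $k\sqrt\eta$. Can an adversary align these rotations, or do they add in squares?

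### Challenge 2: Wide Windows

The window controls the running time, so it should not shrink with $k$. But then the answers can be far from every individual eigenvector, and even a round without leakage changes the remaining spectrum.

### Challenge 3: Negative Eigenvalues

When $M\succeq0$, interlacing keeps the norm of the deflated matrix above $\sigma_{k+1}$. For indefinite $M$, and hence for CCA, leakage from one end of the spectrum can cancel eigenvalues at the other end.

### 1.1 Our Main Results

Let $V$ contain the computed vectors, and let $U$ contain the eigenvectors of $M$ with absolute eigenvalue at most $(1-\delta)\sigma_k$. Throughout, $k\ge2$ and $\delta\le1/20$. We prove that the worst-case error of deflation is
$$\|V^\top U\|=\Theta\Big(\sqrt{k\eta}+\frac{\eta\rho}{\delta}\Big)\qquad\text{whenever}\qquad\frac{\eta\rho}{\delta}\le\frac{c}{\log^2k},$$
for a universal $c>0$. The upper bound holds in Frobenius norm and the lower bound in spectral norm. In the remaining range $\eta\rho/\delta\le c$, our bounds differ by $O(\log k)$. Beyond that range the worst-case error is $\Omega(1)$.

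| Guarantee | Paper | Admissible $\eta$ (up to constants) | Window | Indefinite, CCA? |
|---|---|---|---|---|
| subspace error $\varepsilon$ | [1], as stated | $\varepsilon^4\delta/(k^3\kappa_k^2)$ | $\delta/4$ | yes |
| | [3], if $\varepsilon\kappa_k\le\delta$ | $\varepsilon^2/k^{\Theta(\log k)}$ | $\delta/\mathrm{poly}(k)$ | no |
| | **Corollary 4.2** | $\min\{\varepsilon^2/k,\ \varepsilon\delta/\rho\}$ | $\delta/4$ | yes |
| Rayleigh quotients | [1], as stated | $\delta^5/(k^3\kappa_{k+1}^6)$ | $\delta/4$ | yes |
| | **Corollary 4.2** | $\delta/\rho$ | $\delta/4$ | yes |
| Schatten-$q$ residual | [1], as stated | $\delta^5/(k^3d^{4/q}\kappa_{k+1}^6)$ | $\delta/4$ | yes |
| | **Corollary 4.2** | $\delta\sigma_{k+1}/S$ | $\delta/4$ | yes |

Table 1: Leakage tolerated by deflation in dimension $d$.

**Remark 1.** Our first entry is tight up to constants for $\varepsilon\le c/\log^2k$. For larger $\varepsilon\le c$, it may have to be divided by $O(\min\{\log k,1/\varepsilon\})$. The second entry is tight for every $\sigma_1,\dots,\sigma_k$, and the third whenever $0<\sigma_{k+1}\le\sigma_k/2$.

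**Remark 2.** The closest earlier work is by Jambulapati, Kumar, Li, Pandey, Pensia and Tian [3], who study $M\succeq0$. They identify $\varepsilon\kappa_k\lesssim\delta$ as the regime where deflation loses only a function of $k$, and they prove a quasipolynomial bound on that function. In this regime we show that $\eta=\Omega(\varepsilon^2/(k\log k))$ is admissible with a window independent of $k$, and that $\eta=O(\varepsilon^2/k)$ is necessary.

**Remark 3.** Our lower bounds concern deflation with a black-box solver. They do not restrict other algorithms. With the linearly convergent solver of [1], our upper bounds change the running time only in its logarithmic factors.

### 1.2 Our Side Results on Signs

**Separating the signs gains a square.** Consider a solver that may mix the two ends of the spectrum, with leakage measured by absolute eigenvalues. On $M=\mathrm{diag}(1,-1,0)$ it may return $\sqrt{1-\eta}\,(1,1,0)/\sqrt2+\sqrt\eta\,(0,0,1)$. The deflated matrix then has eigenvalues $\pm\sqrt\eta$, so an exact second round leaves a residual of norm $\sqrt\eta$. With the one-signed windows of [1], Theorem 3.1 bounds this residual by $O(\eta)$.

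**Two corrections.** For indefinite $M$, the inequality $\|M_k\|_2\ge\sigma_{k+1}$ in [1, Theorem 4.1(b)] does not follow from the solver's guarantee for any $\eta>0$. Theorem 4.1(b) below is a counterexample, and Theorem 3.1 gives the substitute. Also, the tail of the spectrum need not be the smallest possible residual, as asserted in [1, Theorem 4.1(d)]: deflating $\mathrm{diag}(1,-1)$ by $(1,1)/\sqrt2$ leaves zero. We use the tail as our benchmark.

### 1.3 Other Related Works

The gap-free analysis of inexact deflation goes back to `LazySVD` [2]. For $M\succeq0$, [3] also proves a lossless reduction for the captured trace $\mathrm{tr}(V^\top MV)$. Liao *et al.* [4] analyze inexact Hotelling deflation, with gap-dependent bounds that grow exponentially in $k$. Miao, Qu and Zhang [5] propagate deflation errors in a multiblock version of CCA under gap assumptions. Lower bounds on the number of matrix-vector products [6, 7] address a different resource.

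## 2 Preliminaries

For symmetric $H$, write $H=H_+-H_-$ for its decomposition into positive and negative parts. We use Cauchy interlacing, Ky Fan's maximum principle, and the monotonicity of $\ell_q$ norms under weak majorization of nonnegative vectors [8]. We also use
$$\min_{0\preceq Q\preceq I}\mathrm{tr}(HQ)=-\mathrm{tr}\,H_-,\tag{2.1}$$
where the projector onto the negative eigenspace attains the minimum.

The eigenvalues of $M$ are ordered as $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and padded with zeros. We fix $k\ge2$ and $\delta\in(0,1/20]$, and set $\gamma=\delta/4$ and $L=\lceil\log_2k\rceil$.

**Definition 2.1** (accurate vector). *Let $N$ be symmetric and $\varsigma\in\{+1,-1\}$. The $\varsigma$-window of $N$ is the span of the eigenvectors whose eigenvalues satisfy $\varsigma\lambda>(1-\gamma)\|N\|_2$. A unit vector is $\eta$-accurate for $N$ with label $\varsigma$ if its squared distance to this window is at most $\eta<1$.*

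**Definition 2.2** (run). *An $\eta$-run on $M$ has $k$ rounds. Let $\mathcal V_s$ be the span of the vectors removed in the first $s$ rounds, and let $M_s$ be the compression of $M$ to $\mathcal V_s^\perp$.*

- *In GenEV, round $s$ removes one vector $v\in\mathcal V_{s-1}^\perp$ that is $\eta$-accurate for $M_{s-1}$.*
- *In CCA, it removes two orthogonal such vectors $v$ and $Jv$ with opposite labels, where $J=\mathrm{diag}(-I,I)$.*

We list the removed vectors as $V=(v_1,\dots,v_n)$, so $n=k$ or $n=2k$. For $q\in[1,\infty]$, let $\mathrm{tail}_q$ be the $\ell_q$ norm of $(\lambda_i)_{i>n}$. In both problems $\mathrm{tail}_\infty=\sigma_{k+1}$.

**Lemma 2.3.** *Run the algorithms of [1] with $\delta_\times=\delta$ and $\varepsilon_{\mathsf{pca}}<1/9$. Suppose every inner call returns an $\varepsilon_{\mathsf{pca}}$-accurate vector, which is the success event of [1, Theorem 3.1]. Then `LazyEV` performs an $\varepsilon_{\mathsf{pca}}$-run and `LazyCCA` performs a $9\varepsilon_{\mathsf{pca}}$-run.*

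## 3 Upper Bounds: What Every Run Achieves

The first theorem says that, beyond the effect of the window, leakage costs an additive $O(\eta S)$.

**Theorem 3.1** (residuals and Rayleigh quotients). *Every $\eta$-run with $\eta\le1/8$ satisfies the following.*

(a) *For all $q\in[1,\infty]$,*
$$\|M_k\|_{S_q}\le\frac{\mathrm{tail}_q+80\eta S}{1-\gamma}\qquad\text{and}\qquad\|M_k\|_2\ge\sigma_{k+1}-40\eta S.$$

(b) *Every vector $v$ removed in round $s$ has*
$$(1-\gamma-2\eta)(\sigma_s-40\eta S)\le|v^\top Mv|\le\frac{\sigma_s+80\eta S}{1-\gamma}.$$

The second theorem controls the subspace. As before, $U$ is an orthonormal eigenbasis for the eigenvalues with $|\lambda|\le(1-\delta)\sigma_k$. No eigengap is assumed.

**Theorem 3.2** (correlation). *There is a universal $C$ such that every $\eta$-run with $\eta\rho/\delta\le10^{-6}$ satisfies*
$$\|V^\top U\|_F\le C\min\Big\{\sqrt{\frac{\eta\rho}{\delta}},\ \ \sqrt{k\eta}+L\frac{\eta\rho}{\delta}\Big\}.$$
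*If $\eta\rho/\delta\le10^{-6}/L^2$, then*
$$\|V^\top U\|_F\le C\Big(\sqrt{k\eta}+\frac{\eta\rho}{\delta}\Big).$$

## 4 Lower Bounds: Matching Examples

**Theorem 4.1.** *Fix any $1\ge\sigma_1\ge\dots\ge\sigma_k>0$ and $\eta\in(0,1)$. For both GenEV and CCA, each statement below holds for some $\eta$-run on some instance with these leading values and with $B=I$.*

(a) *$\|V^\top U\|_2\ge c\min\{1,\sqrt{k\eta}+\eta\rho/\delta\}$ for a universal $c>0$. If $\rho\ge2k$, the GenEV instance can be taken positive semidefinite.*

(b) *If $\eta\rho\le1/4$, a vector $v$ of round $k$ has $|v^\top Mv|=\|M_{k-1}\|_2\le\sigma_k-\frac38\eta S$.*

(c) *If $\eta\rho\le1/4$ and $\sigma_{k+1}\le\sigma_k/2$ is also prescribed, then $\sigma_{k+2}=0$ and $\|M_k\|_2\ge\sigma_{k+1}+\frac38\eta S$.*

Define the *threshold* of a guarantee as the supremum of those $\eta$ for which it holds in every $\eta$-run on every instance with the prescribed leading values.

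**Corollary 4.2** (thresholds). *There is a universal $c>0$ such that the following hold for both GenEV and CCA.*

(a) *Let $\eta^*=\min\{\varepsilon^2/k,\varepsilon\delta/\rho\}$. For $\varepsilon\le c/L^2$, the threshold of $\|V^\top U\|\le\varepsilon$ is $\Theta(\eta^*)$. For all $\varepsilon\le c$, it lies between $\Omega(\eta^*/\min\{L,1/\varepsilon\})$ and $O(\eta^*)$. The norm may be spectral or Frobenius.*

(b) *The threshold of "$(1-\delta)\sigma_s\le|v^\top Mv|\le\sigma_s/(1-\delta)$ in every round $s$" is $\Theta(\delta/\rho)$.*

(c) *For every $q\in[1,\infty]$, the threshold of $\|M_k\|_{S_q}\le\mathrm{tail}_q/(1-\delta)$ is $\Omega(\delta\sigma_{k+1}/S)$. It is $\Theta(\delta\sigma_{k+1}/S)$ if $0<\sigma_{k+1}\le\sigma_k/2$.*

*Proof.* Part (a) combines Theorems 3.2 and 4.1(a). Sufficiency in (b) and (c) follows from Theorem 3.1 and $\mathrm{tail}_q\ge\sigma_{k+1}$. For necessity, use Theorem 4.1(b) with $\eta=3\delta/\rho$ and Theorem 4.1(c) with $\eta=3\delta\sigma_{k+1}/S$. In the latter case $\|M_k\|_{S_q}/\mathrm{tail}_q\ge1+\frac98\delta>1/(1-\delta)$. $\square$

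## 5 Ideas Behind Theorems 3.1 and 3.2

### 5.1 An Additive Potential

Earlier analyses compose perturbation bounds for subspaces, and they lose something at each composition. We instead track the trace of the negative part of $M_s-\theta$, corrected by the Rayleigh quotients of the removed vectors with negative label. Here $\theta$ is any level between the two windows.

The drop in this potential adds exactly over rounds, and each round contributes $O(\eta\|M_{s-1}\|_2)$. The drop also equals a weighted squared distance between two projectors, so errors of opposite signs cannot cancel in it. This yields Theorem 3.1 and the bound $\sqrt{\eta\rho/\delta}$. The potential is an integrated form of Krein's spectral shift function, and Lemma D.1 is a finite-dimensional relative of Birman–Solomyak spectral averaging (see [9]).

### 5.2 Conjugate Directions

For the sharp bound, fix an unwanted eigenvector with eigenvalue $\mu$. Apply $(M_{s-1}-\mu)^{-1}$ to the window component of the vector removed in round $s$. Without leakage, the resulting vectors are the conjugate directions of a triangular factorization of $M-\mu$.

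We show that with leakage, and after scaling, they still form a matrix of constant spectral norm. This is why the first-order errors add in squares. The proof combines the potential with Hardy's inequality across scales and the Rademacher–Menshov halving argument across rounds. The halving is the only source of the factor $L$.

# Appendix

For a removed vector $v_i$, let $s(i)$ be its round and $\varsigma_i$ its label. Put
$$t_s=\|M_{s-1}\|_2,\qquad\tau_i=t_{s(i)},\qquad\omega(I)=\eta\sum_{i:\,s(i)\in I}\tau_i,\qquad\omega=\omega(\{1,\dots,k\}).$$
The $t_s$ are positive and nonincreasing. Write $v_i=w_i+e_i$, where $w_i$ is the projection of $v_i$ onto its window, so $\|e_i\|^2\le\eta$. Replacing $M$ by $-M$ and flipping all labels turns a run into a run. We refer to this as *symmetry*.

## A Proof of Lemma 2.3

Both algorithms extend $M_{s-1}$ by zero on $\mathcal V_{s-1}$, project the solver's answer onto $\mathcal V_{s-1}^\perp$, and normalize. The window lies in $\mathcal V_{s-1}^\perp$, so the mass in the window can only increase. This settles `LazyEV`.

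`LazyCCA` then rescales both halves of $v=(\xi,\zeta)$ to norm $1/\sqrt2$, obtaining $\tilde v$, and removes $\tilde v$ and $J\tilde v$. By induction $\mathcal V_{s-1}$ is $J$-invariant. So $J$ anticommutes with $M_{s-1}$ and exchanges its two windows.

Write $v=w+e$ as above. Then $w^\top Jw=0$, and $a=v^\top Jv=e^\top Jv+w^\top Je$ satisfies $|a|\le2\sqrt{\varepsilon_{\mathsf{pca}}}<1$. Since $\|\xi\|^2=(1-a)/2$ and $\|\zeta\|^2=(1+a)/2$,
$$\|\tilde v-v\|^2=\tfrac12(1-\sqrt{1-a})^2+\tfrac12(1-\sqrt{1+a})^2\le a^2.$$
Thus $\tilde v$ is within $3\sqrt{\varepsilon_{\mathsf{pca}}}$ of its window. It lies in $\mathrm{span}(v,Jv)\subseteq\mathcal V_{s-1}^\perp$. The vector $J\tilde v$ is orthogonal to it and equally accurate with the opposite label. $\square$

## B Main Potential Lemmas

For $0\le p<r\le k$ and real $\theta$, define
$$D_{p,r}(\theta)=\mathrm{tr}(M_p-\theta)_--\mathrm{tr}(M_r-\theta)_-+\sum_{\substack{p<s(i)\le r\\ \varsigma_i=-1}}(v_i^\top Mv_i-\theta).\tag{B.1}$$
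Each trace is taken on the space where the compression acts. Expanding $\mathrm{tr}(M_p-\theta)$ along $\mathcal V_r^\perp$ and the removed vectors gives the equivalent form
$$D_{p,r}(\theta)=\mathrm{tr}(M_p-\theta)_+-\mathrm{tr}(M_r-\theta)_+-\sum_{\substack{p<s(i)\le r\\ \varsigma_i=+1}}(v_i^\top Mv_i-\theta).\tag{B.2}$$

Let $H=M_p-\theta$. Let $Q$ project onto the orthogonal sum of the negative eigenspace of $M_r-\theta$ and the span of the vectors appearing in (B.1). Then
$$D_{p,r}(\theta)=\mathrm{tr}\,H_-+\mathrm{tr}(HQ)=\mathrm{tr}(H_+Q)+\mathrm{tr}\big(H_-(I-Q)\big)\ge0.\tag{B.3}$$

**Lemma B.1** (potential drop). *If $|\theta|\le(1-\gamma)t_r$, then $D_{p,r}(\theta)\le10\,\omega((p,r])$.*

*Proof.* Formula (B.1) telescopes, so it suffices to treat one round $s\le r$.

Let $H=M_{s-1}-\theta$, so $\|H\|_2\le2t_s$, and let $\Pi$ project onto its negative eigenspace. Let $P_+$ and $P_-$ project onto the vectors of this round with the respective labels. One of them may be zero. Put $P=P_++P_-$ and
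$$a=\|\Pi P_+\|_F,\qquad b=\|(I-\Pi)P_-\|_F.$$
The level $\theta$ separates the two windows, so $t_s(a^2+b^2)\le\omega(\{s\})$.

Apply (2.1) on $\mathcal V_s^\perp$ with the test matrix $(I-P)\Pi(I-P)$. This gives
$$-\mathrm{tr}(M_s-\theta)_-\le-\mathrm{tr}\,H_-+2\,\mathrm{tr}(PH_-)+\mathrm{tr}(HP\Pi P).$$
With $\Xi=P\Pi P-P_-$, we obtain
$$D_{s-1,s}(\theta)\le2\,\mathrm{tr}(P_+H_-)+2\,\mathrm{tr}(P_-H_+)+\mathrm{tr}(H\Xi).$$

The first two terms total at most $4t_s(a^2+b^2)$. The diagonal blocks of $\Xi$ are $P_+\Pi P_+$ and $-P_-(I-\Pi)P_-$, which contribute at most $2t_s(a^2+b^2)$.

The off-diagonal block $P_+\Pi P_-=-P_+(I-\Pi)P_-$ has Frobenius norm at most $\min\{a,b\}$. Splitting $H=\Pi H+H(I-\Pi)$ shows $\|P_+HP_-\|_F\le2t_s(a+b)$. So the two off-diagonal blocks contribute at most $4t_s(a+b)\min\{a,b\}\le4t_s(a^2+b^2)$. Adding the three bounds proves the lemma. $\square$

**Lemma B.2** (transport). *For every $z\in\mathcal V_r^\perp$,*
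$$\|(M_p-\theta)_-^{1/2}z\|\le\|(M_r-\theta)_-^{1/2}z\|+\sqrt{D_{p,r}(\theta)}\,\|z\|.$$

*Proof.* Take $H,Q$ as in (B.3), and let $z'=Qz$ and $z''=z-z'$. The vector $z'$ is the component of $z$ in the negative eigenspace of $M_r-\theta$. Hence
$$z'^\top H_-z'=-z'^\top Hz'+z'^\top H_+z'\le z^\top(M_r-\theta)_-z+\mathrm{tr}(H_+Q)\|z'\|^2.$$
Also $z''^\top H_-z''\le\mathrm{tr}(H_-(I-Q))\|z''\|^2$. Take square roots, add, and apply Cauchy–Schwarz together with (B.3). $\square$

## C Proof of Theorem 3.1

**Bounding $\omega$.** Accuracy gives
$$(1-\gamma-2\eta)\tau_i\le\varsigma_iv_i^\top Mv_i\le\tau_i.\tag{C.1}$$
Ky Fan's principle for $|M|$ gives $\sum_i|v_i^\top Mv_i|\le\sum_{i\le n}|\lambda_i|\le2S$. Since $\gamma+2\eta\le1/2$,
$$\omega\le4\eta S.\tag{C.2}$$

**Upper bound in (a).** Let $\Psi_s(\theta)=\mathrm{tr}(|M_s|-\theta)_+$ and $\theta^*=(1-\gamma)t_k$. For $0\le\theta\le\theta^*$, add (B.2) at $\theta$ to (B.1) at $-\theta$. By (B.3) and Lemma B.1,
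$$0\le\Psi_0(\theta)-\Psi_k(\theta)+n\theta-\sum_i\varsigma_iv_i^\top Mv_i\le20\omega.$$
Comparing this at $\theta$ and at $\theta^*$ yields
$$\Psi_k(\theta)-\Psi_k(\theta^*)\le\Psi_0(\theta)-\Psi_0(\theta^*)-n(\theta^*-\theta)+20\omega.$$
Each of $\lambda_1,\dots,\lambda_n$ contributes at most $\theta^*-\theta$ to $\Psi_0(\theta)-\Psi_0(\theta^*)$.

Let $\nu_1\ge\nu_2\ge\cdots$ be the singular values of $M_k$. The left side equals $\sum_j(\min\{\nu_j,\theta^*\}-\theta)_+$. Since $\nu_j\le t_k$, we have $\min\{\nu_j,\theta^*\}\ge(1-\gamma)\nu_j$. Therefore
$$\sum_j\big((1-\gamma)\nu_j-\theta\big)_+\le\sum_{i>n}(|\lambda_i|-\theta)_++20\omega.$$
This also holds for $\theta>\theta^*$, where the left side vanishes. Choosing $\theta=|\lambda_{n+m}|$ gives
$$(1-\gamma)\sum_{j\le m}\nu_j\le\sum_{j\le m}|\lambda_{n+j}|+20\omega\qquad\text{for all }m\ge1.$$
So $(1-\gamma)\nu$ is weakly majorized by $(|\lambda_{n+1}|+20\omega,|\lambda_{n+2}|,\dots)$. Taking $\ell_q$ norms and using (C.2) proves the upper bound.

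**Lower bound in (a).** Let $n_+$ and $n_-$ count the two labels, and let $\lambda_j^+(\cdot)$ denote the $j$-th largest eigenvalue of the positive part. Let $N$ be the compression of $M$ to the complement of the vectors labelled $-1$.

Take $Q$ from (B.3) with $p=0$, $r=k$, $\theta=0$. The range of $I-Q$ lies in the domain of $N$, so
$$\mathrm{tr}\,N_+\ge\mathrm{tr}(M(I-Q))=\mathrm{tr}\,M_+-D_{0,k}(0)\ge\mathrm{tr}\,M_+-10\omega.$$
Interlacing gives $\lambda_j^+(N)\le\lambda_j^+(M)$ for all $j$, so each of these differences is at most $10\omega$. A second use of interlacing gives
$$\|M_k\|_2\ge\lambda^+_{n_++1}(N)\ge\lambda^+_{n_++1}(M)-10\omega.$$
By symmetry, $\|M_k\|_2\ge\lambda^+_{n_-+1}(-M)-10\omega$. Since $n_++n_-=n$, one of $\lambda^+_{n_++1}(M)$ and $\lambda^+_{n_-+1}(-M)$ is at least $|\lambda_{n+1}|=\sigma_{k+1}$. Now use (C.2).

**Part (b).** The argument above works for any positive number of rounds. Apply it with $q=\infty$ to the first $s-1$ rounds to bound $t_s$, noting that $t_1=\sigma_1$. Then use (C.1). $\square$

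## D Proof of Theorem 3.2

Put $g=\gamma t_k$ and $\beta=\omega/g$, and note that $n\eta\le\beta$. Let $W$ be an orthonormal eigenbasis of $M$ for the eigenvalues with $|\lambda|\le(1-2\gamma)t_k$.

### D.1 A Bound from the Potential Alone

**Lemma D.1.** $\|V^\top W\|_F^2\le160\beta$.

*Proof.* Let $\theta=(1-\gamma)t_k$ and $H=M-\theta$, and take $Q$ from (B.3) for the whole run. Let $P$ project onto the span of all vectors labelled $+1$, so $PQ=0$. Let $\Pi$ project onto the negative eigenspace of $H'=H+\frac g2P$. Two uses of (2.1) give
$$-\mathrm{tr}\,H_-+\tfrac g2\mathrm{tr}(P\Pi)\le\mathrm{tr}(H'\Pi)\le\mathrm{tr}(H'Q)=D_{0,k}(\theta)-\mathrm{tr}\,H_-.$$
By Lemma B.1, $\mathrm{tr}(P\Pi)\le20\beta$.

A column $u$ of $W$ satisfies $Hu=-hu$ with $h\ge g$, so $(H'+h)u=\frac g2Pu$. Applying $I-\Pi$ gives $\|(I-\Pi)u\|\le\frac12\|Pu\|$, and hence $\|Pu\|\le2\|P\Pi u\|$. Summing squares over $u$ gives $\|PW\|_F^2\le80\beta$. Symmetry handles the other label. $\square$

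### D.2 The Conjugate Directions Have Bounded Norm

In this subsection and the next, assume
$$L\sqrt\beta\le1/200.\tag{D.1}$$
Fix $\mu$ with $|\mu|\le(1-2\gamma)t_k$, and set $H=M-\mu$ and $d_i=\tau_i-\varsigma_i\mu$. Then
$$2g\le2\gamma\tau_i\le d_i\le2\tau_i.$$
On the window of $v_i$, the operator $\varsigma_i(M_{s(i)-1}-\mu)$ has spectrum in $[d_i-\gamma\tau_i,d_i]\subseteq[d_i/2,d_i]$. Inverting it on this window, define
$$x_i=\varsigma_id_i(M_{s(i)-1}-\mu)^{-1}w_i,\qquad c_i=w_i^\top x_i\in[1/2,2].$$
By the definition of a compression,
$$Hx_i\in\varsigma_id_iw_i+\mathcal V_{s(i)-1}.\tag{D.2}$$
If $s(j)>s(i)$, then $x_j\perp v_i$, so $w_i^\top x_j=-e_i^\top x_j$. The two windows of one round are orthogonal. Consequently
$$x_j^\top Hx_i=\begin{cases}\varsigma_id_ic_i,&j=i,\\0,&j\ne i,\ s(j)=s(i),\\-\varsigma_id_i\,e_i^\top x_j,&s(j)>s(i).\end{cases}\tag{D.3}$$

**Lemma D.2.** *The matrix $X=(x_1,\dots,x_n)$ satisfies $\|X\|_2\le12$.*

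*Proof.* Let $K$ be the spectral norm of the submatrix of columns labelled $+1$. By symmetry it suffices to prove $K\le8$. Put $\chi=KL\sqrt\beta\le K/200$.

Take $z=\sum a_ix_i$ over these columns, with $\|a\|=1$. For $\ell\in\{2g,4g,8g,\dots\}$, let $z_\ell$ be the part of the sum with $d_i\in[\ell,2\ell)$, and let $\alpha_\ell$ be the Euclidean norm of its coefficients. Thus $\sum_\ell\alpha_\ell^2=1$. We ignore empty parts.

*Step 1: the energy of $z_\ell$.* Every subsum of $z_\ell$ has norm at most $K\alpha_\ell$. By (D.3),
$$z_\ell^\top Hz_\ell\le4\ell\alpha_\ell^2+2\sum_{i:\,d_i\in[\ell,2\ell)}|a_i|d_i\sqrt\eta\,K\alpha_\ell\le4\ell\alpha_\ell^2(1+K\sqrt{n\eta})\le4\ell\alpha_\ell^2(1+\chi).\tag{D.4}$$

*Step 2: the part of $z_\ell$ below its scale.* Let $\theta=\mu+\ell/2$, and let $r^*$ be the last round contributing to $z_\ell$. The contributing index $i$ of that round has $\theta\le\mu+d_i/2\le(1-\gamma)t_{r^*}$. Also $\theta\ge\mu\ge-(1-\gamma)t_{r^*}$. So Lemma B.1 applies to every interval of rounds within $(0,r^*]$.

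For such an interval $I=(p,r]$, let $z_I$ be the part of $z_\ell$ from the rounds in $I$, with coefficient norm $\alpha_I$. Define
$$f(I)=\|(M_p-\theta)_-^{1/2}z_I\|.$$
If $I$ is a single round, then $f(I)=0$, because $z_I$ is zero or lies in a window above $\theta$. If $I$ consists of $I_1$ followed by $I_2$, Lemmas B.1 and B.2 give
$$f(I)\le f(I_1)+f(I_2)+\sqrt{10\,\omega(I_1)}\,K\alpha_{I_2}.$$
Halve $(0,r^*]$ recursively. There are at most $L$ levels. By Cauchy–Schwarz, the last terms total at most $\sqrt{10\omega}\,K\alpha_\ell$ on each level. Since $\omega=\beta g$,
$$z_\ell^\top(H-\ell/2)_-z_\ell\le10\chi^2g\,\alpha_\ell^2.\tag{D.5}$$

*Step 3: summing over scales.* Write $z_\ell=z_\ell'+z_\ell''$, where $z_\ell'$ is the component on the eigenvalues of $H$ below $\ell/4$. By (D.5), $\|z_\ell'\|^2\le40\chi^2\alpha_\ell^2g/\ell$. Since $\sum_\ell g/\ell\le1$, Cauchy–Schwarz gives
$$\Big\|\sum_\ell z_\ell'\Big\|\le\sqrt{40}\,\chi.$$

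Next, $H_+\preceq H+(H-\ell/2)_-$. So (D.4), (D.5) and $g\le\ell/2$ give
$$z_\ell''^\top Hz_\ell''\le z_\ell^\top H_+z_\ell\le\ell\alpha_\ell^2(4+4\chi+5\chi^2)\le5\ell\alpha_\ell^2(1+\chi)^2.$$
Along an eigenvector of $H$ with eigenvalue $h$, only the scales $\ell\le4h$ contribute to $\sum_\ell z_\ell''$. These scales sum to at most $8h$. Applying Cauchy–Schwarz in each eigendirection gives
$$\Big\|\sum_\ell z_\ell''\Big\|^2\le8\sum_\ell\frac{z_\ell''^\top Hz_\ell''}{\ell}\le40(1+\chi)^2.$$

Maximizing over $a$, we find $K\le\sqrt{40}(1+2\chi)\le7+13K/200$. Hence $K\le8$. $\square$

### D.3 The Sharp Bound

**Lemma D.3.** *Under (D.1), $\|V^\top W\|_F\le48\sqrt{n\eta}+2304\,\beta$.*

*Proof.* Let $u$ be a column of $W$ with eigenvalue $\mu$, and use the notation above, so that $Hu=0$. By (D.2), $\varsigma_iHx_i/d_i+e_i\in v_i+\mathcal V_{s(i)-1}$. These $n$ vectors therefore form a basis of $\mathcal V_k$. Any unit vector $b\in\mathcal V_k$ can thus be written as
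$$b=Hz+\sum_ia_ie_i,\qquad z=\sum_i\frac{\varsigma_ia_i}{d_i}x_i,\tag{D.6}$$
and then $b^\top u=\sum_ia_i\,e_i^\top u$. It remains to bound the coefficients $a_i$.

Let $z_{>i}$ be the part of $z$ from rounds after $s(i)$. Taking the inner product of (D.6) with $x_i$ and using (D.3) gives
$$c_ia_i=y_i+\varsigma_id_i\,e_i^\top z_{>i},\qquad\text{where}\quad y_i=x_i^\top b-\sum_{j:\,s(j)\ge s(i)}a_j\,e_j^\top x_i.$$
Each index $j$ contributes to $y$ a copy of $-a_jX^\top e_j$ with some entries set to zero. By Lemma D.2,
$$\|y\|\le12\big(1+\sqrt\eta\,\|a\|_1\big).\tag{D.7}$$

Let $Z=(\sum_ia_i^2/d_i^2)^{1/2}$. Lemma D.2 also gives $\|z_{>i}\|\le12Z$, so
$$|a_i|\le2|y_i|+24\sqrt\eta\,d_iZ.$$
Divide by $d_i\ge2g$ and take Euclidean norms. This gives $Z\le\|y\|/g+24\sqrt{n\eta}\,Z$, so $Z\le2\|y\|/g$ by (D.1). Using $d_i\le2\tau_i$,
$$|a_i|\le2|y_i|+96\sqrt\eta\,\frac{\tau_i}{g}\|y\|.\tag{D.8}$$
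Summing over $i$ gives $\sqrt\eta\,\|a\|_1\le(2\sqrt{n\eta}+96\beta)\|y\|\le\|y\|/24$. With (D.7), this yields $\|y\|\le24$.

Insert (D.8) into the formula for $b^\top u$ and maximize over $b$:
$$\|V^\top u\|\le48\Big(\sum_i(e_i^\top u)^2\Big)^{1/2}+2304\,\frac{\sqrt\eta}{g}\sum_i\tau_i|e_i^\top u|.$$
The vectors $e_i$ do not depend on $u$, and $\sum_u(e_i^\top u)^2\le\eta$. Taking the Euclidean norm over the columns $u$ of $W$ and applying the triangle inequality proves the lemma. $\square$

*Proof of Theorem 3.2.* Appendix C, applied to the first $k-1$ rounds, gives $t_k\ge\sigma_k-40\eta S\ge(1-\delta/2)\sigma_k$. Hence $(1-2\gamma)t_k\ge(1-\delta)\sigma_k$, and the range of $U$ lies in that of $W$. By (C.2), $\beta\le22\,\eta\rho/\delta$.

Lemma D.1 now gives the bound $C\sqrt{\eta\rho/\delta}$. If $\eta\rho/\delta\le10^{-6}/L^2$, then (D.1) holds and Lemma D.3 gives the sharp bound. Otherwise $\sqrt{\eta\rho/\delta}\le10^3L\,\eta\rho/\delta$, which gives the remaining claim. $\square$

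## E Proof of Theorem 4.1

**From GenEV to CCA.** Given a GenEV run on $M$ with $\|M\|_2\le1$, take $S_{xx}=S_{yy}=I$ and $S_{xy}=M$. The joint covariance is positive semidefinite, so this is a valid CCA instance. Its matrix acts as $M$ on the vectors $(v,v)$ and as $-M$ on the vectors $(-v,v)$. Removing $(\pm v_s,v_s)/\sqrt2$ in round $s$ therefore performs the given run on each summand. The quantities in the theorem are unchanged, so it suffices to treat GenEV.

**The tilted run.** Assume $\eta\rho\le1/4$. Then $(1-\eta)^k\ge3/4$ and $\eta S\le\sigma_k/4$. Let $M=\mathrm{diag}(\lambda_1,\dots,\lambda_m)\oplus N$, with $m\le k$, $|\lambda_s|=\sigma_s$, and coordinate vectors $u_1,u_2,\dots$. Start from a unit vector $z_0$ in the domain of $N$, and for $s\le m$ set
$$v_s=\sqrt{1-\eta}\,u_s+\sqrt\eta\,z_{s-1},\qquad z_s=-\sqrt\eta\,u_s+\sqrt{1-\eta}\,z_{s-1}.$$

Then $M_s=\mathrm{diag}(\lambda_{s+1},\dots,\lambda_m)\oplus N_s$. To obtain $N_s$, write $N$ in an orthonormal basis containing $z_0$, and replace $z_0$ by $z_s$. The off-diagonal entries in that row and column are multiplied by $r_s=z_0^\top z_s=(1-\eta)^{s/2}$. The diagonal entry $h_0=z_0^\top Nz_0$ becomes
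$$h_s=h_0+\eta\sum_{j\le s}(1-\eta)^{s-j}(\lambda_j-h_0).\tag{E.1}$$
The vector $v_s$ is $\eta$-accurate whenever $(1-\gamma)\|N_{s-1}\|_2<\sigma_s$, because $u_s$ then lies in a window of $M_{s-1}$.

**Part (c).** Take $m=k$, $\lambda_s=\sigma_s$ and $N=(\sigma_{k+1})$. Then $0\le h_s\le\sigma_{k+1}+\eta S\le\sigma_k$, so the run is valid. Since $\sigma_j-\sigma_{k+1}\ge\sigma_j/2$, equation (E.1) gives $\|M_k\|_2=h_k\ge\sigma_{k+1}+\frac38\eta S$.

**Part (b).** Take $m=k-1$, $\lambda_s=-\sigma_s$ and $N=(\sigma_k)$. Then $\sigma_k/2\le h_s\le\sigma_k$, so the run is valid. End it with $v_k=z_{k-1}$. Since $S-\sigma_k\ge S/2$, we get $h_{k-1}\le\sigma_k-\frac38\eta S$.

**Part (a), first term.** Take $m=k$, $\lambda_s=\sigma_s$ and $N=(0)$. The run is valid as in (c). The vector $z_0$ is a column of $U$, and
$$\|V^\top z_0\|^2=1-(1-\eta)^k\ge\tfrac34k\eta.$$

**Part (a), second term.** Here the leakage mixes the eigenvectors on the two sides of the cutoff. This obstruction was identified for $k=2$ in [3].

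Rescale so that $\sigma_k=1$. Take $m=k-1$, $\lambda_s=-\sigma_s$ and $N=\mathrm{diag}(1,1-\delta)$. Put $z_0=(u_k+u_{k+1})/\sqrt2$ and $z'=(u_k-u_{k+1})/\sqrt2$. In the basis $(z_s,z')$,
$$N_s=\begin{pmatrix}h_s&r_s\delta/2\\ r_s\delta/2&h_0\end{pmatrix},\qquad h_0=1-\delta/2.$$
By (E.1), $0<h_s\le h_0$. So $\|N_s\|_2\le1$ and the run is valid. Also $h_0-h_{k-1}\ge\frac38\eta\rho$.

In round $k$, remove the exact leading eigenvector $v_k=\cos\psi\,z_{k-1}+\sin\psi\,z'$. Here $\psi=\pi/4+\alpha$, with $\alpha\in[0,\pi/4)$ and
$$\tan2\alpha=\frac{|h_{k-1}-h_0|}{r_{k-1}\delta}\ge\frac{3\eta\rho}{8\delta}.\tag{E.2}$$
The vector $u_{k+1}$ is a column of $U$, and
$$|u_{k+1}^\top v_k|=\frac{\sin\psi-r_{k-1}\cos\psi}{\sqrt2}\ge\sin\alpha=\Omega\big(\min\{1,\eta\rho/\delta\}\big).$$
The larger of the two errors proves (a) when $\eta\rho\le1/4$. For larger $\eta$, run the second example with leakage $1/(4\rho)$. This is still an $\eta$-run, and its error is $\Omega(1)$.

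**Part (a), positive semidefinite case.** The first example is already positive semidefinite. Suppose $\rho\ge2k$ and $\eta\rho\le\delta/4$, and use $\lambda_s=+\sigma_s$ in the second example.

Now $h_0\le h_s\le h_0+\delta/4$, so $\|N_s\|_2\le1+\gamma$ and the run is valid. Moreover
$$h_{k-1}-h_0\ge\tfrac34\eta(\rho-k)\ge\tfrac38\eta\rho.$$
So (E.2) holds with $\psi=\pi/4-\alpha$. Since $\eta\rho/\delta\le1/4$, it gives $\sin\alpha\ge\eta\rho/(6\delta)$. Finally $1-r_{k-1}\le k\eta\le\eta\rho/(40\delta)$, so
$$u_{k+1}^\top v_k\ge\sin\alpha-(1-r_{k-1})\ge\frac{\eta\rho}{8\delta}.$$
For larger $\eta$, leakage $\delta/(4\rho)$ gives error at least $1/32$. $\square$
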